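# A Short Proof of the NP-Hardness of Markovian Tree Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree policy for a finite-horizon Markov Decision Process (MDP) selects each action from a leaf of a decision tree, which makes it easy to inspect and to apply. Grand-Clément, Goh, Chan, Goyal and Chuang proved that computing an optimal Markovian tree policy is NP-hard for horizons $H\ge 2$, even when the trees are given. We give a shorter proof. The decision maker sees an edge of a graph and a bit, moves to an endpoint of the edge, and must then recover the bit from that endpoint alone. The leaf labels of any optimal policy form a maximum cut. The reduction uses two periods, two actions, deterministic transitions, rewards in $\{0,1\}$, one numerical feature and at most two states per leaf.

**Key words:** Markov Decision Process, Decision Trees, Interpretable Policies, Computational Complexity, Maximum Cut

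## 1. Introduction

Rules for allocating scarce medical resources must be understood by the clinicians who apply them and by the public. With this motivation, Grand-Clément et al. (2021) introduced *tree policies* for MDPs and used them to design ventilator triage guidelines. At each period, a decision tree sorts the states into classes, and all states in a class receive the same action.

Without the trees, backward induction finds an optimal policy in polynomial time. With them, even choosing the actions at the leaves is NP-hard. This is the main theoretical result of Grand-Clément et al. (2021, Proposition 4), and it explains their use of heuristics. Our aim is to prove it as simply as possible. We make two contributions.

- *A short proof.* We establish the result for every horizon $H\ge2$. The analysis is a single observation: in a two-colored graph, an edge carries two colors if it is cut and one color otherwise.
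- *A sharp statement.* Hardness holds with two periods, two actions and at most two states per class. Lowering any one of these numbers to one makes the problem solvable in polynomial time.

**Outline.** After reviewing earlier work, we recall the MDP model in Section 2. Section 3 defines tree policies, states the results and compares the two reductions. The proofs are in the appendices.

### 1.1. Related literature

We draw on work on (i) tree policies, (ii) partially observable MDPs and (iii) games with common payoffs.

**Tree policies.** The only earlier proof of the result that we know is that of Grand-Clément et al. (2021). It is a reduction from vertex cover, close to an argument of Ciocan and Mišić (2022) for optimal stopping.

**Partially observable MDPs.** A leaf can be viewed as an observation of the state. Optimizing over policies without memory is NP-hard in the stationary case (Littman 1994) and in the time-dependent case (Papadimitriou and Tsitsiklis 1987, Mundhenk et al. 2000). Those reductions use a horizon that grows with the input, so they do not cover a fixed $H$.

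**Games with common payoffs.** The two decision rules of a two-period policy behave like two cooperating players. Chu and Halpern (2001) prove hardness for such games from 3-SAT: one player picks a literal in a clause, and the other assigns a truth value to a variable. A sequential version of this clause–variable game appears in von Stengel and Forges (2008).

The idea that one player points to a variable and the other assigns it a value comes from these works. Their games can also be recast as two-period MDPs with three actions. Our instance corresponds to the sequential game on the clauses $u\vee v$ and $\neg u\vee\neg v$ for each edge $uv$, the standard encoding of a cut. What we add is the direct formulation on a graph, which needs no formulas and only two actions, and its application to tree policies.

## 2. Model of sequential decisions

An MDP instance $\mathcal M$ has a horizon $H$, disjoint finite state sets $\mathbb S_1,\dots,\mathbb S_H\subset\mathbb R^p$ and finite action sets $\mathbb A_1,\dots,\mathbb A_H$. The first state is drawn from a distribution $\boldsymbol p_1$ on $\mathbb S_1$. Taking action $a\in\mathbb A_t$ in state $s\in\mathbb S_t$ earns a reward $r_{sa}$. If $t<H$, it then leads to $s'\in\mathbb S_{t+1}$ with probability $P_{sas'}$. All data are rational and listed explicitly. The *return* of a policy $\pi$ is

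$$R(\pi)=\mathbb E^{\pi}\Big[\sum_{t=1}^H r_{s_ta_t}\Big].$$

## 3. Interpretable policies

### 3.1. Tree policies

A *decision tree* partitions $\mathbb R^p$ by successive tests of the form "$x_i\le\theta$". The states that reach the same leaf form a *class*. We are given a sequence $T=(T_1,\dots,T_H)$ of trees, and $T_t(s)$ denotes the class of $s\in\mathbb S_t$. Since $T$ is part of the input, the admissible family from which it was chosen plays no role.

**Definition 1.** A *tree policy compatible with $T$* is a sequence $\pi=(\pi_1,\dots,\pi_H)$, where the rule $\pi_t$ maps the past $(s_1,a_1,\dots,s_{t-1},a_{t-1})$ and the class $T_t(s_t)$ to a distribution on $\mathbb A_t$. The policy is *Markovian* if each rule takes only the class as its argument. It is *deterministic* if all these distributions are point masses. The set of Markovian tree policies compatible with $T$ is denoted by $\Pi_{T,\mathsf M}$.

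### 3.2. Structural properties

We first dispose of randomization. A *selection* of $\pi$ is a deterministic policy obtained by replacing each distribution in $\pi$ with one action from its support.

**Proposition 1.** *Every selection of an optimal Markovian tree policy is an optimal Markovian tree policy. The same holds for history-dependent tree policies.*

Thus the problem is equally hard whether or not randomization is allowed. The existence of deterministic optimal policies was shown by Grand-Clément et al. (2021, Propositions 1 and 2). Appendix A gives a direct proof by the classical device of making all random choices in advance (Kuhn 1953).

### 3.3. The case of Markovian tree policies

Given $\mathcal M$ and $T$, we seek a policy that attains

$$\max_{\pi\in\Pi_{T,\mathsf M}}R(\pi).\tag{3.1}$$

**The case $H=1$.** The classes can be treated separately. For each class $c$, we pick an action $a$ that maximizes $\sum_{s\in c}p_{1,s}\,r_{sa}$. This takes polynomial time.

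**The case $H\ge2$.** The first sentence of the next proposition is the result of Grand-Clément et al. (2021). The second records what our reduction gives in addition.

**Proposition 2.** *For every fixed $H\ge2$, problem (3.1) is NP-hard. It remains so with two actions, deterministic transitions, rewards in $\{0,1\}$, a uniform initial distribution, states in $\mathbb R$ and at most two states per class.*

The proof is in Appendix B. The intuition is that a Markovian policy forgets its initial state, which consists of an edge and a bit. At the second period it sees only a vertex and guesses the bit, so its guesses form a two-coloring of the vertices. At the first period, it should therefore move to an endpoint whose color equals the bit. This is possible for both values of the bit exactly when the edge is cut.

**Remark 1 (Sharpness).** Problem (3.1) is solvable in polynomial time when $H=1$, and it is trivial with one action. With one state per class it is an ordinary MDP, solved by backward induction (Puterman 1994).

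**Remark 2 (History and initial distribution).** The same instance exhibits the other two structural properties in Proposition 1 of Grand-Clément et al. (2021).

- A history-dependent policy can read the bit from $s_1$ and earn $1$. On a triangle, identity (B.1) shows that Markovian policies earn at most $5/6$. Hence all optimal tree policies may be history-dependent.
- The second period alone, with one vertex, is a one-period instance with a single class. If $\boldsymbol p_1$ is concentrated on the state with bit $b$, the only optimal action is $b$. Hence optimal tree policies may depend on $\boldsymbol p_1$.

### 3.4. Discussion

**Comparison with the original proof.** Vertex cover has both a constraint and an objective, and the original reduction encodes them separately. It uses one family of trajectories to check coverage and another to count vertices. These end in four terminal states at a third period, and they are tied together by trees on $\mathbb R^{|\mathcal V|}$, where $\mathcal V$ is the vertex set. Rewards on two scales, $1$ and $1/(|\mathcal V|+1)$, give the constraint priority. The analysis splits the vertices according to whether and when they are selected, evaluates both families, and then proves feasibility and minimality.

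Every two-coloring defines a cut, so our reduction has no constraint to enforce. It needs one family of trajectories, no terminal states and no reward scaling. Only the second tree restricts the policy.

**Limitations.** As in the original proof, the number of leaves grows with the input, although our trees can be taken to have logarithmic depth. Some growth is unavoidable unless P = NP. With at most $A$ actions per period and depth at most $d$, there are at most $A^{H2^d}$ deterministic Markovian policies, which can be enumerated when $H$ and $d$ are fixed.

## 4. Conclusion

Choosing the leaf actions of a Markovian tree policy contains the maximum cut problem. The difficulty appears as soon as one tree merges states in pairs and an earlier action can influence which pair is reached.

## Appendix A. Proof of Proposition 1

For every period $t$ and every possible argument $o$ of $\pi_t$, draw an action $\sigma_t(o)$ from $\pi_t(o)$, all independently. This gives a random selection $\sigma$, which is Markovian if $\pi$ is. Each of the finitely many selections has positive probability.

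No trajectory consults the same pair $(t,o)$ twice, so drawing the actions in advance does not change the law of the trajectory. Hence $R(\pi)=\mathbb E[R(\sigma)]$. If $\pi$ is optimal, every selection has return at most $R(\pi)$, so every selection has return exactly $R(\pi)$. ∎

## Appendix B. Proof of Proposition 2

**Maximum cut problem.** Let $(\mathcal V,\mathcal E)$ be a simple undirected graph with $m\ge1$ edges. For a coloring $x:\mathcal V\to\{0,1\}$, let $\mathrm{cut}(x)$ be the number of edges whose endpoints have different colors. Given the graph and an integer $k$, it is NP-complete to decide whether some $x$ has $\mathrm{cut}(x)\ge k$ (Garey et al. 1976). This is the only external result that we use.

**The instance.** Call the endpoints of each edge $e_0$ and $e_1$. Take $H=2$ and

$$\mathbb S_1=\mathcal E\times\{0,1\},\qquad \mathbb S_2=\mathcal V\times\{0,1\},\qquad \mathbb A_1=\mathbb A_2=\{0,1\},$$

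with $\boldsymbol p_1$ uniform.

- In state $(e,b)$, action $a$ earns $0$ and leads to $(e_a,b)$.
- In state $(v,b)$, action $a$ earns $1$ if $a=b$, and $0$ otherwise.
- The classes of $T_1$ are the single states. The classes of $T_2$ are the pairs $\{(v,0),(v,1)\}$.

To obtain these trees, identify the states with consecutive integers, placing $(v,0)$ next to $(v,1)$. Each class is then an interval, so binary search finds it with univariate tests. For $H>2$, append periods with one state, one leaf and zero rewards, which change no return. The construction takes polynomial time.

**The return.** By Proposition 1, it suffices to consider deterministic policies. The rule $\pi_2$ assigns one action to each vertex, so it is a coloring $x:\mathcal V\to\{0,1\}$, and every coloring is allowed.

The rule $\pi_1$ picks an endpoint of $e$ separately for each initial state $(e,b)$. The total reward is $1$ if this endpoint has color $b$, and $0$ otherwise. For fixed $x$, the best total from the two states $(e,0)$ and $(e,1)$ is therefore the number of colors on $e$, which is $2$ if $e$ is cut and $1$ otherwise. Averaging over the $2m$ initial states gives

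$$\max_{\pi_1}R(\pi_1,x)=\frac{m+\mathrm{cut}(x)}{2m}.\tag{B.1}$$

Hence the second rule of any optimal deterministic policy is a maximum cut, and (3.1) is NP-hard. ∎
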